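# Which Regularizations of the Hitchcock Problem Keep Transportation Identification Tractable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transportation identification problem asks for a source marginal whose optimal transport plan matches some observed entries. To solve it numerically, one regularizes the lower-level problem. We determine how the choice of regularizer affects the global difficulty of this task. Without regularization, and with Shannon entropy, the tracking objective for exact data has connected sublevel sets, and a best uniform fit can be approximated in polynomial time for polynomially bounded integer costs. These are the only such cases. For every other separable, differentiable, strictly convex regularizer, the problem is NP-hard and can have exponentially many non-global local minimizers. For the quadratic regularizer, hardness holds with costs in $\{0,1\}$ and a single observed row, for every regularization parameter. It survives an additional small Tikhonov regularization of the dual problem.

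## 1 Introduction

Let $\Omega_1,\Omega_2$ be sets with $n_1$ and $n_2$ elements, and let $\Omega=\Omega_1\times\Omega_2$. Given a cost matrix $c\in\mathbb R^{n_1\times n_2}$, a convex function $\phi$ and a parameter $\gamma>0$, the regularized Hitchcock problem reads

$$
\min_{\pi\ge0}\ \langle c,\pi\rangle_F+\gamma\sum_{(i,j)\in\Omega}\phi(\pi_{ij})
\quad\text{s.t.}\quad \pi\mathbb 1=\mu_1,\quad \pi^\top\mathbb 1=\mu_2. \tag{H$^\phi_\gamma$}
$$

For $\phi=0$, this is the classical transportation problem (H). Common choices are the entropy $t\log t$ [9] and the square $t^2/2$ [5, 19]. Many others are discussed in [10].

Hillbrecht [15], continuing a series that began with [16], studies bilevel problems governed by (H). His model application is to recover an unknown source marginal from observations $\pi_{\mathrm d}$ of the plan on a set $D\subset\Omega$. With a general regularizer, this *transportation identification problem* becomes

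$$
\begin{array}{rl}
\displaystyle\min_{\pi,\mu_1}& \mathcal J(\pi):=\frac12\sum_{(i,j)\in D}(\pi-\pi_{\mathrm d})_{ij}^2\\[0.4em]
\text{s.t.}&\mu_1\ge0,\quad \mu_1^\top\mathbb 1=\mu_2^\top\mathbb 1,\quad \pi\text{ solves }(\mathrm H^\phi_\gamma).
\end{array} \tag{TI$^\phi_\gamma$}
$$

The formulation in [15] also allows observations of $\mu_1$, which we treat in Section 3.3. That paper prefers the square to the entropy, because both make the plan unique and the square also keeps it sparse. It adds a second regularization, with parameter $\varepsilon$, and applies a local method to the resulting problem $(\mathrm{RTI}^\varepsilon_\gamma)$.

We ask whether regularization makes identification easier to solve globally, and whether the answer depends on $\phi$. We obtain a complete classification (Theorem 4.6).

- **No regularization, or entropy.** Any two feasible plans are joined by a feasible path on which every entry is monotone. Hence, for exact data, a global minimizer can be reached from every feasible point without increasing $\mathcal J$. For arbitrary data and polynomially bounded integer costs, the best fit in the maximum norm can be approximated in polynomial time.
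- **Any other regularizer.** It is NP-hard to distinguish data that can be fitted exactly from data that cannot be fitted within a fixed tolerance. Even for exact data, there can be exponentially many basins that contain no global minimizer.

We also show that $(\mathrm{RTI}^\varepsilon_\gamma)$ is NP-hard whenever $\gamma\varepsilon\le10^{-4}$. This includes all parameter pairs in the experiments of [15].

The obstruction is visible in a small example. Let $\phi(t)=t^2/2$, $c=0\in\mathbb R^{3\times2}$ and $\mu_2=(7,2)^\top$, and suppose that the first row of the plan is observed to be $(3,1)$. Optimality forces every row to have the form $(p,(p-2)_+)$. Exactly two plans fit:

$$
\begin{pmatrix}3&1\\3&1\\1&0\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}3&1\\1&0\\3&1\end{pmatrix}.
$$

Without regularization, the fitting plans form a convex set. The regularization has thus created a binary choice.

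Earlier work on inverse optimal transport mostly concerns an unknown cost, see [13, 22, 23]. The papers [15, 16] treat existence, approximation and subgradients, but not complexity. General linear bilevel programs are strongly NP-hard [14], but this does not decide the present special case. For fixed marginals, a change of the regularizing divergence can be compensated by a change of the cost [21]. That compensation depends on the optimal potentials, so it is unavailable when $\mu_1$ is unknown. In the related setting of perturbed utility models, nonconvex likelihoods and a convex alternative are discussed in [18]. We know of no earlier classification of transport regularizers by the complexity or the sublevel sets of an inverse problem.

Several of our tools are borrowed. The path for $\phi=0$ follows a tropical line segment [11], and the underlying argument is the elimination property of tropical types [2]. The corresponding algorithm is a value iteration of the kind used for tropical inequalities [1, 4]. Singling out the entropy by a functional equation is classical, see e.g. [8]. Our reduction follows the principle that linear constraints together with one suitable nonconvex relation are NP-hard [6].

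Section 2 fixes the setting. Section 3 treats the two tractable cases and shows that their tractability is lost once part of $\mu_1$ is observed. Section 4 treats all other regularizers, and Section 5 covers the twice regularized problem.

## 2 The Identification Problem for a General Regularizer

**Definition 2.1.** A *regularizer* is a continuous, strictly convex function $\phi\colon[0,\infty)\to\mathbb R$ that is differentiable on $(0,\infty)$. It is *entropic* if $\phi(t)-a\,t\log t$ is affine for some $a>0$.

For instance, $t^q/(q-1)$ is a non-entropic regularizer for every $q>0$ with $q\ne1$. Affine terms do not affect $(\mathrm H^\phi_\gamma)$, so every entropic regularizer reduces to $t\log t$ after rescaling $\gamma$.

We set $\phi'(0):=\lim_{t\searrow0}\phi'(t)\in[-\infty,\infty)$. Let $g$ be the inverse of $\phi'$, extended by $g(s)=0$ for $s\le\phi'(0)$. It is continuous and nondecreasing on $[-\infty,\sup\phi')$.

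**Lemma 2.2.** *Let $\phi$ be a regularizer.*

1. *If $\pi_{ij}=g(u_i-v_j-c_{ij}/\gamma)$ for real vectors $u,v$, then $\pi$ solves $(\mathrm H^\phi_\gamma)$ for its own marginals.*
2. *If $\pi$ solves $(\mathrm H^\phi_\gamma)$ and $\pi_{ij},\pi_{kl}>0$, then*

$$
\phi'(\pi_{ij})+\phi'(\pi_{kl})+\frac{c_{ij}+c_{kl}}\gamma\le\phi'(\pi_{il})+\phi'(\pi_{kj})+\frac{c_{il}+c_{kj}}\gamma .
$$

*Proof.* Every real $s<\sup\phi'$ is a subgradient of $\phi$ at $g(s)$, relative to $[0,\infty)$. Summing the subgradient inequalities proves the first claim, since the terms in $u$ and $v$ cancel between plans with equal marginals. For the second claim, move mass $t$ from $(i,j)$ and $(k,l)$ to $(i,l)$ and $(k,j)$, and take the right derivative at $t=0$. ∎

We always assume $\mu_2>0$, since columns without mass can be deleted. Let $\mathcal F$ be the set of plans that are feasible for $(\mathrm{TI}^\phi_\gamma)$. It depends on $c$ and $\gamma$ only through $c/\gamma$. It is compact, because the transportation polytope depends continuously on the marginals by Hoffman's error bound.

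Besides $\mathcal J$, we use the uniform misfit

$$
E(\pi):=\max_{(i,j)\in D}|(\pi-\pi_{\mathrm d})_{ij}|,\qquad\text{so that}\qquad \tfrac12E^2\le\mathcal J\le\tfrac{|D|}2E^2 .
$$

**Definition 2.3.** The data are *exact* if $\min_{\mathcal F}\mathcal J=0$. A *trap* is a nonempty, relatively open and closed subset of a sublevel set $\{\pi\in\mathcal F:\mathcal J(\pi)\le s\}$ that contains no global minimizer. A continuous path of matrices is *monotone* if each entry is a monotone function of the parameter.

The minimum of $\mathcal J$ over a trap is attained at a non-global local minimizer, and no continuous descent path leaves a trap. If $\phi$ is a regularizer, then $\pi\mapsto\pi\mathbb 1$ is a homeomorphism from $\mathcal F$ onto the set of admissible $\mu_1$. Traps are therefore also traps of the reduced objective in the variable $\mu_1$.

## 3 The Non-Regularized and the Entropic Case

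We use two standard descriptions of $\mathcal F$. For $\phi=0$, a matrix $\pi\ge0$ with $\pi^\top\mathbb 1=\mu_2$ belongs to $\mathcal F$ if and only if there are *potentials* $u,v$ with

$$
u_i-v_j\le c_{ij}\quad\text{on }\Omega,\qquad\text{with equality wherever }\pi_{ij}>0. \tag{3.1}
$$

Cells with equality are called *tight*. For $\phi(t)=t\log t$, the diagonal scaling form of the optimal plan [9] shows that $\mathcal F$ consists of the matrices

$$
\pi(x)_{ij}=\mu_2^j\,\frac{K_{ij}x_i}{\sum_kK_{kj}x_k},\qquad K_{ij}:=e^{-c_{ij}/\gamma},\qquad x\ge0,\quad x^\top\mathbb 1=1. \tag{3.2}
$$

### 3.1 Monotone Paths

**Theorem 3.1.** *If $\phi$ is zero or entropic, then any $\pi^0,\pi^1\in\mathcal F$ are joined by a monotone path in $\mathcal F$. For $\phi=0$, the path consists of at most $n_2$ segments, each of which changes one column.*

*Proof.* In the entropic case, let $x$ run along a line segment in (3.2). Each entry is then a quotient of affine functions with positive denominator. It is therefore constant or strictly monotone.

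For $\phi=0$, let $(u^0,v^0)$ and $(u^1,v^1)$ be potentials of the two plans. For $s\in\mathbb R$, the vectors

$$
u(s):=\max\{u^0,u^1+s\mathbb 1\},\qquad v(s):=\max\{v^0,v^1+s\mathbb 1\}
$$

satisfy the inequalities in (3.1). Put $s_j:=v^0_j-v^1_j$. If $s\le s_j$, then $v_j(s)=v_j^0$ and $u(s)\ge u^0$. Hence the support of the $j$-th column of $\pi^0$ is tight for $(u(s),v(s))$. If $s\ge s_j$, the same holds for $\pi^1$.

Number the columns so that $s_1\le\dots\le s_{n_2}$. In step $j$, move column $j$ linearly from its value in $\pi^0$ to its value in $\pi^1$. During this step, the earlier columns agree with $\pi^1$ and the later ones with $\pi^0$. The whole support is thus tight for $(u(s_j),v(s_j))$, and the column sums are unchanged. ∎

**Corollary 3.2.** *Let $\phi$ be zero or entropic. Every $\pi^0\in\mathcal F$ is joined to every global minimizer by a path in $\mathcal F$ on which*

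$$
\mathcal J\le\mathcal J(\pi^0)+\min_{\mathcal F}\mathcal J .
$$

*For exact data, $\mathcal J$ is nonincreasing along this path, so that all sublevel sets are path-connected. If, in addition, $\phi$ is entropic or $D=\Omega$, then every local minimizer is global.*

*Proof.* On a monotone path, each squared residual is at most the sum of its values at the endpoints. For exact data, each residual moves monotonically to zero. In the entropic case, every nonzero residual does so strictly. If $\phi=0$ and $D=\Omega$, the first nonconstant segment strictly decreases $\mathcal J$. ∎

### 3.2 Computation of a Best Uniform Fit

**Theorem 3.3.** *Let $\phi=0$, or let $\phi(t)=t\log t$ with a fixed rational $\gamma$. For integer $c$ and rational $\mu_2,\pi_{\mathrm d}$, one can compute $\min_{\mathcal F}E$ to accuracy $\theta$ in time polynomial in the input length, $\|c\|_\infty$ and $\log(1/\theta)$.*

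*For $\phi=0$ and rational $e\ge0$, one can find $\pi\in\mathcal F$ with $E(\pi)\le e$, or conclude that none exists, in*

$$
O\big((1+n_1\Delta)\,n_1n_2\log(2n_1)\big)
$$

*arithmetic operations, where $\Delta:=\max c-\min c$.*

*Proof.* By bisection, it suffices to test whether $\min_{\mathcal F}E\le e$.

In the entropic case, replace each $K_{ij}$ by a rational number within a factor $\exp(\pm\zeta)$ of it. This needs $O(1+\|c\|_\infty/\gamma+\log(1/\zeta))$ bits and changes every entry in (3.2) by a factor within $\exp(\pm2\zeta)$. Take $\zeta$ to be a small multiple of $\min\{1,\theta/\|\mu_2\|_\infty\}$. After clearing denominators, $E(\pi(x))\le e$ is a linear system in $x$.

Let $\phi=0$. The condition $E(\pi)\le e$ has the form $L\le\pi\le U$ with $L\ge0$, where $L_{ij}=0$ and $U_{ij}=\mu_2^j$ outside $D$. We may assume $L\le U$ and $L^\top\mathbb 1\le\mu_2\le U^\top\mathbb 1$, since otherwise there is no solution. Call $I\subset\Omega_1$ *sufficient for $j$* if

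$$
\{i:L_{ij}>0\}\subset I\qquad\text{and}\qquad\sum_{i\in I}U_{ij}\ge\mu_2^j .
$$

Equivalently, some column of mass $\mu_2^j$ respects the bounds and is supported in $I$. Define

$$
Q_j(u):=\max\big\{t:\{i:u_i-c_{ij}\ge t\}\text{ is sufficient for }j\big\},\qquad T(u)_i:=\min_j\big(c_{ij}+Q_j(u)\big).
$$

Each $Q_j(u)$ is one of the numbers $u_i-c_{ij}$ and can be found by sorting. The map $T$ preserves order, commutes with the addition of constants, and preserves integrality.

We claim that the desired plan exists if and only if

$$
u\le T(u) \tag{3.3}
$$

is solvable. If such a plan has potentials $(u,v)$, then its tight sets are sufficient. Hence $v\le Q(u)$, which gives (3.3). Conversely, if (3.3) holds, then $(u,Q(u))$ satisfies the inequalities in (3.1) and has sufficient tight sets. The plan can then be filled in column by column.

If $u$ solves (3.3), then so does $T(u)$, whose entries differ by at most $\Delta$. A solvable system therefore has a solution $\bar u\in[-\Delta,0]^{n_1}$. Start from $u=0$ and repeat $u\leftarrow\min\{u,T(u)\}$. The iterates are integral and nonincreasing. By induction, they stay above $\bar u$ if it exists. Within $n_1\Delta+1$ rounds, either (3.3) holds or an entry falls below $-\Delta$, which proves infeasibility. ∎

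For $\phi=0$, a recent result on games removes the dependence on $\Delta$. Solvability of a system of *max-atoms* $x\le\max\{y,z\}+k$, with integers $k$ in binary, reduces in polynomial time to mean-payoff games [4, 20]. These games can be solved in polynomial time by [7, Theorem 1], a preprint that refines an algorithm due to OpenAI. Only the following corollary depends on this result.

**Corollary 3.4.** *For $\phi=0$, the question whether $\min_{\mathcal F}E\le e$ can be decided in polynomial time for arbitrary rational data.*

*Proof.* Clear denominators. We first construct a monotone circuit for a threshold function $[\sum_iw_iz_i\ge\mu]$ with integer weights $w_i\ge0$ and inputs $z_i\in\{0,1\}$. The existence of such circuits of polynomial size is due to [3].

Horner's scheme builds the sum from zero by doublings and by additions of single $z_i$, with at most $n_1$ consecutive additions. For a partial sum $W$,

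$$
[2W\ge t]=[W\ge\lceil t/2\rceil],\qquad [W+z\ge t]=[W\ge t]\vee\big(z\wedge[W\ge t-1]\big).
$$

Working backwards from $t=\mu$, each stage needs at most $2n_1+2$ consecutive thresholds. Thus sufficiency for $j$ has a monotone circuit that can be built in polynomial time. Constant gates can be eliminated, because sufficiency is not a constant function.

Replacing $\wedge,\vee,z_i$ by $\min,\max,u_i-c_{ij}$ gives a circuit for $Q_j$. Introduce one variable per gate, bounded above by the expression for that gate. By monotonicity, (3.3) becomes an equivalent system of max-atoms. ∎

### 3.3 Observations of the Source Marginal

Suppose that $\mu_1$ is also observed on a set $D_1\subset\Omega_1$. Let $\hat E(\pi)$ be the largest absolute residual among all observations of $\pi$ and $\pi\mathbb 1$. The restriction to $D_1=\emptyset$ in Theorem 3.3 cannot be dropped.

**Proposition 3.5.** *In both cases of Theorem 3.3, it is NP-hard to approximate $\min_{\mathcal F}\hat E$ to inverse polynomial accuracy, even for polynomially bounded integer data.*

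*Proof.* We reduce from monotone 3-SAT [12], in which every clause has only positive or only negative literals. Let there be $q\ge1$ negative clauses. The rows are the variables $x$ and the negative clauses $N$. The columns are the variables $x$, with mass $q$, and the positive clauses $P$, with mass $1$.

Each row $N$ is observed to have mass $1$. The unobserved cells are $(x,x)$, with cost $0$, and the cells $(x,P)$ and $(N,x)$ in which $x$ occurs in the clause, with cost $1$. All other cells are observed to vanish. Among these, the cells $(N,P)$ have cost $1$ and the rest have cost $3$.

Put $\theta:=1/(4n_1+4n_2)$. Every $\pi\in\mathcal F$ is optimal for (H) up to an error of

$$
\rho:=\gamma n_1n_2\Big(\max_{[0,q]}\phi-\min_{[0,q]}\phi\Big).
$$

We may assume $\rho\le\theta/2$, because dividing $\gamma$ by a polynomially bounded integer is equivalent to multiplying $c$ by it.

Suppose that the formula is satisfiable. For each clause, put unit mass on the cell of a variable that satisfies it. Then fill the variable columns through the cells $(x,x)$. Set $u_N=v_P=0$, and set $u_x=v_x=1$ for true $x$ and $u_x=v_x=-1$ for false $x$. These potentials satisfy (3.1), with slack at least $1$ on $D$. An element of $\mathcal F$ with the same marginals therefore has mass at most $\rho$ on $D$. Hence $\min\hat E\le\theta/2$.

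Conversely, let $\pi\in\mathcal F$ with $\hat E(\pi)\le\theta$. Every clause then has an unobserved cell of mass at least $1/4$. Declare $x$ true if $\pi_{xP}\ge1/4$ for some $P$. This satisfies all positive clauses. If a clause $N$ were violated, we would have $\pi_{Nx},\pi_{xP}\ge1/4$ for some $x$ and $P$. Moving mass $1/4$ from these cells to $(x,x)$ and $(N,P)$ would save at least $1/4>\rho$, a contradiction. ∎

## 4 All Other Regularizers

Throughout Sections 4.1 and 4.2, $\phi$ is a fixed non-entropic regularizer. After subtracting a linear function, we may assume $\phi'(1)=0$.

### 4.1 A Nonlinear Relation Between Two Columns

Consider two columns with equal costs, in which a reference row has the entries $1$ and $b\in(0,1)$. By Lemma 2.2, a row with entry $p$ in the first column has the entry

$$
\psi(p):=g\big(\phi'(p)+\phi'(b)\big)
$$

in the second. This function is continuous on $[0,\infty)$, with $\psi(0)=0$ and $\psi(1)=b$. Only the entropy makes it linear for all $b$, and we need a robust form of this fact.

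**Lemma 4.1.** *There are positive rationals $b<1$, $m$, $r$, $\tau$, $\eta$, a sign $\sigma\in\{\pm1\}$ and a number $t^*\in(\tau,\frac32\tau]$, with $\eta\le\tau/10$ and $t^*+\eta<m$, such that*

$$
G(s,t):=\sigma\big(\psi(m+s+t)+\psi(m+s-t)-r\big)
$$

*satisfies, for all $|s|\le\eta$,*

$$
G(s,t)<-\eta\quad\text{if }|t|\le\tau,\qquad G(s,\pm t^*)>\eta. \tag{4.1}
$$

*Proof.* Put $h(t):=\psi(m+t)+\psi(m-t)$. Suppose that $h$ is constant on $(-m,m)$ for all rational $b\in(0,1)$ and $m>0$. By continuity, each $\psi$ is then midpoint-affine, hence affine, so $\psi(p)=bp$. This gives

$$
\phi'(bp)=\phi'(b)+\phi'(p)\qquad(p>0).
$$

The identity extends to all $b\in(0,1]$ by continuity, and to $b>1$ by taking reciprocals. Its continuous solutions are the multiples of the logarithm. Thus $\phi$ is entropic, a contradiction.

Fix rational $b,m$ for which $h$ is not constant. Choose $\sigma$ and a rational $t_0\in(0,m)$ such that $H(t):=\max_{|t'|\le t}\sigma h(t')$ satisfies $H(t_0)>H(0)$. Since $H$ is continuous at $0$, some $\tau=(2/3)^kt_0$ with $k\ge1$ satisfies $H(\tau)<H(\frac32\tau)$.

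As $h$ is even, the latter maximum is attained at some $t^*\in(\tau,\frac32\tau]$. Choose a rational $r$ with $H(\tau)<\sigma r<\sigma h(t^*)$. It is positive, because it lies strictly between two values of $h\ge0$. Uniform continuity now gives (4.1) for all sufficiently small $\eta$. ∎

We fix these constants and set $M:=2+r+8m$. By uniform continuity, there is a positive rational $\kappa\le\min\{\eta/4,b/2\}$ with the following property. If $p\in[0,M]$, $d\in\{1,b\}$, $|d'-d|\le\kappa$ and $|d''-1|\le\kappa$, then $y:=\phi'(p)+\phi'(d')-\phi'(d'')$ satisfies

$$
y\le\phi'(M+1),\qquad\big|g(y)-g(\phi'(p)+\phi'(d))\big|\le\eta/16. \tag{4.2}
$$

### 4.2 Encoding a Boolean Formula

Let $\Phi$ be a 3-CNF formula in $n\ge1$ variables, with three distinct variables in each clause. We allow $\Phi$ to have no clauses.

The rows are a reference row $0$, the literals $x,\bar x$, and the clauses $C$. Each column $j$ has a set of rows $R_j$ and two numbers $d_j,r_j$:

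| column $j$ | $R_j$ | $d_j$ | $r_j$ |
|---|---|---|---|
| $A_x$ for each variable $x$ | $\{x,\bar x\}$ | $1$ | $2m$ |
| $B_x$ for each variable $x$ | $\{x,\bar x\}$ | $b$ | $r$ |
| $A_C$ for each clause $C$ | $\{C\}\cup\{\bar\ell:\ell\in C\}$ | $1$ | $3m+\frac52\tau$ |

Set $\mu_2^j:=d_j+r_j$. Let $c_{ij}=0$ for $i\in R_j\cup\{0\}$, and $c_{ij}=1$ otherwise. Only row $0$ is observed, with $(\pi_{\mathrm d})_{0j}:=d_j$.

The *home column* of the rows $x,\bar x$ is $A_x$, and that of row $C$ is $A_C$. The *level* $p_i$ of a row $i\ne0$ is its entry in its home column. We define $s_x,t_x$ and $\Sigma_j$ by

$$
p_x=m+s_x+t_x,\qquad p_{\bar x}=m+s_x-t_x,\qquad \Sigma_j(p):=\sum_{i\in R_j}g\big(\phi'(p_i)+\phi'(d_j)\big).
$$

The summands equal $p_i$ in the $A$-columns and $\psi(p_i)$ in the $B$-columns.

To control the mass on cells of cost $1$, we require

$$
n_1\,g\big(\phi'(M+1)-1/\gamma\big)\le\eta/4. \tag{4.3}
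$$

There is a rational $\gamma_0>0$, depending only on $\phi$, such that (4.3) holds for all $\gamma\le\gamma_0/n_1$. Indeed, if $s>0$ and $t=g(-s)>0$, then convexity gives $\phi(0)\ge\phi(t)+st\ge\phi(1)+st$. Hence $g(-s)\le(\phi(0)-\phi(1))/s$. If $\phi'(0)$ is finite, then $g$ vanishes near $-\infty$, and we choose $\gamma_0$ so that $\gamma\le\gamma_0$ suffices.

The next two lemmas allow a small defect in the column sums, which is needed in Section 5.

**Lemma 4.2.** *Assume (4.3). Let $\pi$ solve $(\mathrm H^\phi_\gamma)$ for its own marginals, with $E(\pi)\le\kappa$ and $\|\pi^\top\mathbb 1-\mu_2\|_\infty\le\kappa$. Then $|s_x|\le\eta$ and $|t_x|>\tau$ for all $x$. Declaring $x$ true if and only if $t_x>0$ satisfies $\Phi$.*

*Proof.* All entries of $\pi$ are at most $M$, and row $0$ is positive. Fix $i\ne0$ with home column $l$, fix a column $j$, and put

$$
y:=\phi'(p_i)+\phi'(\pi_{0j})-\phi'(\pi_{0l}).
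$$

Apply Lemma 2.2(2) to the rows $i,0$ and the columns $j,l$. It gives $\phi'(\pi_{ij})\le y-c_{ij}/\gamma$ if $\pi_{ij}>0$, and the reverse inequality if $p_i>0$. Therefore

$$
0\le\pi_{ij}\le g(y-c_{ij}/\gamma),\qquad\text{with equality on the right if }p_i>0.
$$

For $i\in R_j$, (4.2) shows that $\pi_{ij}$ is within $\eta/16$ of the corresponding summand of $\Sigma_j(p)$. This includes the case $p_i=0$, where the summand vanishes. By (4.2) and (4.3), the rows outside $R_j\cup\{0\}$ contribute at most $\eta/4$ to column $j$. Since $|R_j|\le4$, we obtain

$$
|\Sigma_j(p)-r_j|\le2\kappa+\eta/4+\eta/4\le\eta\qquad\text{for all }j.
$$

Column $A_x$ gives $|2s_x|\le\eta$. Column $B_x$ gives $|G(s_x,t_x)|\le\eta$, so $|t_x|>\tau$ by (4.1). Every true literal thus has level greater than $m+\tau-\eta$. If a clause $C$ were violated, all three literals in $R_{A_C}$ would be true. Then

$$
\Sigma_{A_C}(p)-r_{A_C}>\tau/2-3\eta>\eta,
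$$

a contradiction. ∎

For the converse, let $\xi\in\{\pm1\}^n$ be an assignment, where $1$ means true. Consider the box of levels

$$
\mathcal B_\xi:=\{p:\ |s_x|\le\eta,\ \ \tau\le\xi_xt_x\le t^*\ \text{ for all }x,\quad \eta\le p_C\le8\tau\ \text{ for all }C\},
$$

and put $p_0:=1$. All levels lie in $[p_{\min},M]$, where $p_{\min}:=\min\{1,\eta,m-t^*-\eta\}>0$. By Lemma 2.2(1), the matrix

$$
\pi(p)_{ij}:=g\big(\phi'(p_i)+\phi'(d_j)-c_{ij}/\gamma\big) \tag{4.4}
$$

is optimal for its own marginals. It depends continuously on $p$, has the levels $p$, and satisfies $E(\pi(p))=0$. It remains to adjust its column sums.

**Lemma 4.3.** *Assume (4.3), and let $\xi$ satisfy $\Phi$. For every continuous map $e\colon\mathcal B_\xi\to[-\kappa,\kappa]^{n_2}$, there is $p\in\mathcal B_\xi$ with $\pi(p)^\top\mathbb 1+e(p)=\mu_2$.*

*Proof.* We use the Poincaré–Miranda theorem [17]: a continuous map from a box in $\mathbb R^k$ to $\mathbb R^k$ has a zero if, for each $j$, its $j$-th component has opposite signs on the $j$-th pair of opposite faces.

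Let $F(p):=\pi(p)^\top\mathbb 1+e(p)-\mu_2$. By (4.3), $F_j(p)$ differs from $\Sigma_j(p)-r_j$ by at most $\eta/2$. Pair the columns $A_x,B_x,A_C$ with the coordinates $s_x,t_x,p_C$.

- $F_{A_x}$ is within $\eta/2$ of $2s_x$. It has opposite signs on the faces $s_x=\pm\eta$.
- By (4.1), $\sigma F_{B_x}$ is negative where $|t_x|=\tau$ and positive where $|t_x|=t^*$.
- At least one literal in $R_{A_C}$ is false. The three literal levels therefore have a sum between $3m-\frac92\tau-3\eta$ and $3m+2\tau+3\eta$. Where $p_C=\eta$, we get $F_{A_C}\le\frac92\eta-\frac12\tau<0$. Where $p_C=8\tau$, we get $F_{A_C}\ge\tau-\frac72\eta>0$.

Hence $F$ has a zero. ∎

### 4.3 Hardness, Traps, and the Classification

**Theorem 4.4.** *For every non-entropic regularizer $\phi$, there is $\kappa>0$ such that, for every fixed $\gamma>0$, it is NP-hard to distinguish*

$$
\min_{\mathcal F}E=0\qquad\text{from}\qquad\min_{\mathcal F}E>\kappa .
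$$

*This holds even if $D$ is a single row, the entries of $\mu_2$ and $\pi_{\mathrm d}$ come from a fixed finite set of rationals, and $c$ takes only the values $0$ and $k$ for an integer $k=O(n_1)$. If $\phi'(0)$ is finite and $\gamma\le\gamma_0$, one can take $k=1$.*

*Proof.* Assume (4.3). If $\Phi$ is satisfiable, then Lemma 4.3 with $e=0$ gives $\min_{\mathcal F}E=0$. Otherwise, Lemma 4.2 gives $\min_{\mathcal F}E>\kappa$. For a prescribed $\gamma$, multiply $c$ by an integer $k\ge\gamma n_1/\gamma_0$, which is equivalent to dividing $\gamma$ by $k$. ∎

The reduction uses only finitely many rational constants, so $\phi$ need not even be computable.

**Theorem 4.5.** *For every non-entropic regularizer, every $\gamma>0$ and every $n\ge1$, there is an instance with exact data, $2n+1$ rows and $O(n^2)$ columns that has $2^n-1$ pairwise disjoint traps.*

*Proof.* Take the formula with $n$ variables and no clauses, and scale $c$ as above. Lemma 4.3 gives an exact solution $\pi^\xi$ for every sign pattern $\xi$. Let $p^+$ be the levels of $\pi^{\mathbb 1}$.

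Repeat every column $N:=\lceil nM^2/\kappa^2\rceil$ times. Replacing the $N$ blocks of a plan by their average preserves its marginals, and it strictly lowers the regularized cost unless the blocks agree. The new feasible set is therefore $\{(\pi,\dots,\pi):\pi\in\mathcal F\}$.

Observe row $0$ and the first copy of each cell $(x,A_x)$, with values taken from $\pi^{\mathbb 1}$. These data are exact, and the new objective is

$$
\tilde{\mathcal J}(\pi)=N\mathcal J(\pi)+\frac12\sum_x(p_x-p_x^+)^2 .
$$

The set $\{\pi\in\mathcal F:\tilde{\mathcal J}(\pi)\le nM^2/2\}$ contains every $\pi^\xi$ and is contained in $\{E\le\kappa\}$. By Lemma 4.2, the signs of the $t_x$ split it into $2^n$ nonempty, relatively open and closed pieces. If $t_x<0$ on a piece, then $p_x<m<p_x^+$ there. Thus all pieces but one are traps. ∎

**Theorem 4.6 (Classification).** *Let $\gamma>0$, and let $\phi$ be zero or a regularizer. The following are equivalent.*

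1. *$\phi$ is zero or entropic.*
2. *For all $c$ and $\mu_2$, any two elements of $\mathcal F$ are joined by a monotone path in $\mathcal F$.*
3. *Every instance of $(\mathrm{TI}^\phi_\gamma)$ with exact data has a connected solution set.*
4. *No instance of $(\mathrm{TI}^\phi_\gamma)$ with exact data has a trap.*

*If these conditions fail, then $(\mathrm{TI}^\phi_\gamma)$ is strongly NP-hard, and condition 3 already fails for $3\times2$ plans with zero cost.*

*Proof.* Theorem 3.1 shows that condition 1 implies condition 2. The argument of Corollary 3.2 shows that condition 2 implies conditions 3 and 4.

Suppose that condition 1 fails. Theorem 4.5 refutes condition 4, and Theorem 4.4 gives the hardness. Finally, the formula with one variable and no clauses yields a $3\times2$ instance with $c=0$, for which $\gamma$ is irrelevant. By Lemmas 4.2 and 4.3, $t_x$ takes both signs on its solution set and never vanishes there. ∎

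**Remark 4.7.**

- For $\phi=0$, the instances of Section 4.2 are trivial: every plan with the observed reference row that is supported on cells of cost zero is a solution. Their difficulty comes entirely from the way the regularizer selects among optimal plans.
- The hardness results concern the worst case. They make no claim about the particular cost $|i-j|^2$ used in the experiments of [15].
- For inexact data, Theorem 3.3 minimizes $E$. A minimizer of $E$ minimizes $\mathcal J$ up to the factor $|D|$. We do not claim that $\mathcal J$ itself can be minimized in polynomial time.

## 5 The Twice Regularized Problem

Let $\phi(t)=t^2/2$ and $\delta:=\gamma\varepsilon>0$. After dividing the dual variables by $\gamma$, the mapping $\pi=\mathcal S_{\gamma,\varepsilon}(\mu_1,\mu_2)$ of [15, Section 3] is given by the unique solution of

$$
\pi_{ij}=(u_i+w_j-c_{ij}/\gamma)_+,\qquad \pi\mathbb 1+\delta u=\mu_1,\qquad\pi^\top\mathbb 1+\delta w=\mu_2. \tag{5.1}
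$$

For $\varepsilon=0$, let $\mathcal S_{\gamma,0}$ be the solution map of $(\mathrm H^\phi_\gamma)$. Without observations of the marginal, the reduced identification problem of [15] is

$$
\min_{\mu_1}\ \mathcal J\big(\mathcal S_{\gamma,\varepsilon}(\mu_1,\mu_2)\big)\quad\text{s.t.}\quad\mu_1\ge0,\quad\mu_1^\top\mathbb 1=\mu_2^\top\mathbb 1. \tag{RTI$^\varepsilon_\gamma$}
$$

**Theorem 5.1.** *Fix rationals $\gamma>0$ and $\varepsilon\ge0$ with $\gamma\varepsilon\le10^{-4}$. Deciding whether $(\mathrm{RTI}^\varepsilon_\gamma)$ has optimal value zero is NP-complete, even if $\mu_2$ is a probability vector, $c$ has entries in $\{0,1\}$, and $D$ is a single row.*

*Proof.* Once the signs of the arguments of $(\cdot)_+$ are guessed, the question is a linear feasibility problem. It therefore belongs to NP.

With the normalization of Section 4, we have $\phi'(t)=t-1$ and $g(s)=(1+s)_+$. Direct substitution shows that Lemma 4.1 and (4.2) hold with

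$$
b=m=\tfrac12,\quad\tau=\tfrac14,\quad t^*=\tfrac38,\quad r=\tfrac5{16},\quad\sigma=1,\quad\eta=\tfrac1{40},\quad\kappa=\tfrac1{1280}.
$$

Then $M=85/16$ and $p_{\min}=1/40$, so that

$$
\delta(M+2)\le\kappa\le p_{\min}. \tag{5.2}
$$

First assume $\gamma\le\gamma_0$, and use the instance of Section 4.2 without normalizing its mass. The case $\varepsilon=0$ is Theorem 4.4, so let $\delta>0$. By (5.1), the two marginals have equal mass if and only if

$$
\sum_iu_i=\sum_jw_j. \tag{5.3}
$$

*Suppose that an admissible $\mu_1$ gives $E(\pi)\le\kappa$.* Then $w_j=\pi_{0j}-u_0$ and $0<\pi_{0j}\le2$ for all $j$. We show that $-M\le u_0\le2$.

If $u_0>2$, then $w<0$. A row with $u_i<0$ would vanish and give $\mu_1^i=\delta u_i<0$. Hence $u\ge0$, contradicting (5.3).

If $u_0<-M$, then $w_j>M$ for all $j$, and (5.1) gives $\pi_{ij}\le\mu_2^j\le M$. Every row has a cell of cost zero, so $u<0$. This again contradicts (5.3).

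Thus $\|w\|_\infty\le M+2$, and $\|\pi^\top\mathbb 1-\mu_2\|_\infty\le\kappa$ by (5.2). By Lemma 2.2(1), $\pi$ is optimal for its own marginals. Lemma 4.2 shows that $\Phi$ is satisfiable.

*Suppose that $\xi$ satisfies $\Phi$.* For $p\in\mathcal B_\xi$, set

$$
z:=\frac{\sum_ip_i+\sum_j(1-d_j)}{n_1+n_2}\in[0,M],\qquad u_i:=p_i-z,\qquad w_j:=d_j-1+z .
$$

These vectors satisfy (5.3), and the matrix (4.4) equals $(u_i+w_j-c_{ij}/\gamma)_+$. By (5.2), Lemma 4.3 applies to $e(p):=\delta w$. It yields $p$ with $\pi(p)^\top\mathbb 1+\delta w=\mu_2$.

Define $\mu_1:=\pi(p)\mathbb 1+\delta u$. Its entries are at least $p_{\min}-\delta M\ge0$, and it has the correct mass by (5.3). Hence $\mu_1$ is admissible, $\mathcal S_{\gamma,\varepsilon}(\mu_1,\mu_2)=\pi(p)$, and the optimal value is zero.

Finally, let $\gamma$ be arbitrary, and divide $\mu_2$ and $\pi_{\mathrm d}$ by $Z:=\mu_2^\top\mathbb 1\ge n$. By the homogeneity of (5.1), the normalized instance with parameters $(\gamma,\delta)$ is equivalent to the original one with parameters $(\gamma/Z,\delta)$. Adding unused variables to $\Phi$ ensures $\gamma/Z\le\gamma_0$, so the argument above applies. ∎

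**Remark 5.2.** The problem $(\mathrm{BH}_\gamma)$ of [15, Section 2.1] also optimizes over a cost $c'$, with the penalty $\frac1{2\gamma}\|c'-c\|_F^2$, and its minimum is attained. With the tracking objective, this minimum is zero exactly when an exact fit exists for $c'=c$. By the case $\varepsilon=0$ of Theorem 5.1, that problem is NP-hard for every rational $\gamma>0$ as well.
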